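# Partial Correlations of Untransformed Nonparanormal Data: Attainable Graphs and a Sharp Bound on False Edges

Claude

*Autonomous unpublished manuscript*

**Summary:** Under the nonparanormal (NPN) model, each pair of variables has two partial correlations. The latent one vanishes exactly under conditional independence. The observed one is the target of methods applied to the untransformed data. We study how the two can differ as the margins range over continuous distributions with finite variance. For every positive definite latent correlation matrix, we find all signs that a given observed partial correlation can take. If all latent correlations are positive, a signed graph is the observed graph for some margins if and only if its positive edges connect all variables, whatever the latent graph is. With mixed signs, the attainable graphs can also depend on the sizes of the latent correlations. False edges are nevertheless limited in strength. If the latent condition number is $\kappa$, a conditionally independent pair has absolute observed partial correlation at most $(\kappa-1)^2/(\kappa^2+6\kappa+1)$. This holds in every dimension and is sharp for four or more variables. If $\kappa$ is unrestricted, any two connected graphs on the same vertices are the latent and observed graphs of one distribution, with margins arbitrarily close to normal and edge strengths bounded away from zero.

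**Key words:** completely positive matrix; conditional independence; Gaussian copula; nonparanormal model; partial correlation.

## 1. Introduction

Networks of genes and brain regions are often estimated by testing the partial correlations of the recorded variables (Liu, 2013; Qiu and Zhou, 2020). For Gaussian data, the missing edges of such a network are the conditional independences. The nonparanormal model of Liu et al. (2009) assumes only that the data become Gaussian after a monotone transformation of each variable. Conditional independence is then described by the partial correlations of the latent Gaussian vector, for which Hu and Qiu (2023) developed rank-based tests.

To motivate their procedure, Hu and Qiu note that a latent zero need not be an observed zero, citing a lognormal example of Baba et al. (2004). They compare the two kinds of network in simulations and on brain imaging data. Other work suggests that the two networks are close. Morrison et al. (2022) proved that a common odd analytic transformation of weakly dependent Gaussian variables approximately preserves the zeros of the precision matrix, and Shah et al. (2025) studied more general transformations. This leaves a basic question. If the latent distribution is held fixed and only the margins change, which observed graphs can occur, and how strong can a false edge be?

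We give four results. First, for any latent correlation matrix, the possible signs of one observed partial correlation are determined by a path criterion. Second, when the latent correlations are positive, we characterize all attainable observed graphs. Every connected graph occurs, so true edges can be removed exactly and false ones inserted at will, provided the graph stays connected. Third, we find the sharp bound on a false edge in terms of the latent condition number. Fourth, without a bound on that number, positive association on any connected latent graph yields the completely positive cone of observed covariances, up to its boundary. In that setting, even nearly normal margins can produce an arbitrary connected graph with strong edges.

Section 2 introduces the model. Section 3 gives two constructions and their connections to existing work. Section 4 states the theoretical results, Section 5 gives closed-form examples, and Section 6 discusses limitations. All proofs are in the Supporting Information at the end.

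## 2. Preliminary and Model

Let $A\circ B$ be the entrywise product of two matrices and $A^{\circ q}$ the entrywise power. We write $A\preceq B$ if $B-A$ is positive semi-definite. Let $A^+$ be the Moore–Penrose inverse, $\mathbf e_k$ the $k$th coordinate vector, $\mathbf 1$ the vector of ones, and $J=\mathbf 1\mathbf 1^{\mathrm T}$. Fisher's transformation is $z(r)=\operatorname{artanh}(r)$.

Let $p\ge2$ and $X\sim N_p(0,\Sigma_X)$, where $\Sigma_X=(\sigma_{X,jk})$ is a positive definite correlation matrix. The observed vector $Z$ has coordinates $Z_j=f_j(X_j)$. We call $f_1,\ldots,f_p$ the *margins*, and assume that they are strictly increasing with $\mathrm E Z_j^2<\infty$. A decreasing transformation is covered by changing the sign of $X_j$. Let $\Sigma_Z$ and $R_Z$ be the covariance and correlation matrices of $Z$, and let $\Omega_X=\Sigma_X^{-1}$ and $\Omega_Z=\Sigma_Z^{-1}$. For $j\ne k$, the latent and observed partial correlations are
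$$
\rho_{X,jk}=-\frac{\omega_{X,jk}}{(\omega_{X,jj}\omega_{X,kk})^{1/2}},\qquad
\rho_{Z,jk}=-\frac{\omega_{Z,jk}}{(\omega_{Z,jj}\omega_{Z,kk})^{1/2}}. \tag{2.1}
$$
Their nonzero values define the *latent graph* and the *observed graph*. In the signed versions, each edge carries the sign of its partial correlation. The latent graph is the conditional independence graph of $Z$.

Expand the standardized $Z_j$ as $\sum_{q\ge1}a_{jq}H_q(X_j)$ in orthonormal Hermite polynomials, and let $D_q=\operatorname{diag}(a_{1q},\ldots,a_{pq})$. Mehler's formula gives
$$
R_Z=\Sigma_X\circ B,\qquad B=(b_{jk})=\sum_{q\ge1}D_q\Sigma_X^{\circ(q-1)}D_q, \tag{2.2}
$$
where $\Sigma_X^{\circ0}=J$. By the Schur product theorem, $B$ is a correlation matrix and $R_Z\succeq\lambda_{\min}(\Sigma_X)I$. Hence $\Omega_Z$ exists. Write $a_j=a_{j1}=\operatorname{corr}(Z_j,X_j)>0$ and $W=\min_j a_j^2$. The number $a_j^2$ is the population counterpart of the Shapiro–Wilk statistic of $Z_j$.

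We also use the classical fact that
$$
\operatorname{sign}\{\operatorname{cov}(Z_j,Z_k)\}=\operatorname{sign}(\sigma_{X,jk}). \tag{2.3}
$$
If $\sigma_{X,jk}>0$, represent $X_j$ and $X_k$ by a common normal factor and independent noises. The conditional means of $Z_j$ and $Z_k$ increase strictly with that factor, so their covariance is positive. The negative case follows by reflection, and the zero case by independence. Since $b_{jk}=a_ja_k$ when $\sigma_{X,jk}=0$, it follows that $0<b_{jk}\le1$ for every pair.

## 3. Method

We construct margins in two ways. The first keeps $\Sigma_X$ fixed. The second keeps only the latent graph fixed.

### 3.1 *Adding one variable at a time*

For a frequency $t>0$, let $\varphi_t(x)=e^{-t^2/2}\sinh(tx)$. The normal moment generating function gives
$$
\mathrm E\{\varphi_s(X_j)\varphi_t(X_k)\}=\sinh(\sigma_{X,jk}\,st). \tag{3.4}
$$
Let $\mathcal E$ be the set of nonzero finite sums $\sum_t w_t\varphi_t$ with $w_t\ge0$. These margins are odd, entire and strictly increasing, and they give variables with all moments finite.

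Suppose that $f_1,\ldots,f_m\in\mathcal E$ have been chosen, and put $r_k=\sigma_{X,k,m+1}$. We want the next variable to have covariances $c_1,\ldots,c_m$ with its predecessors, where $\operatorname{sign}(c_k)=\operatorname{sign}(r_k)$. Take $\gamma$ larger than every frequency used so far. Take $s>0$ such that $|r_k|s>\gamma$ whenever $r_k\ne0$. For large $t$, set
$$
f_{m+1}^{(t)}=e^{-\gamma t}\varphi_t,\qquad
f_k^{(t)}=f_k+\frac{c_ke^{\gamma t}}{\sinh(r_kst)}\,\varphi_s\quad(k\le m), \tag{3.5}
$$
omitting the added term if $r_k=0$. The added terms barely change the covariances among the first $m$ variables. However, they dominate in the tails, which determine the covariances with the new variable.

### 3.2 *Perturbing a nearly comonotone vector*

If $L$ is positive semi-definite with kernel spanned by $\mathbf 1$, then as $\tau\to0$,
$$
\Gamma(L,\tau):=(I/p+L/\tau)^{-1}=J+\tau L^++O(\tau^2). \tag{3.6}
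$$
Let $L$ be the Laplacian of a connected graph $G$. A Gaussian vector with covariance $\Gamma(L,\tau)$ has graph $G$ with positive edges, and its correlations tend to one. In the limit, $\Sigma_Z$ is the covariance of $p$ functions of a single variable and does not involve $G$. We choose these functions to match a target, and then remove the error at $\tau>0$ by a fixed point argument.

### 3.3 *Connections to the existing results*

Morrison et al. (2022) consider a latent precision matrix $I+E$, where $E$ has zero diagonal and operator norm at most a small $\delta$. They assume that $p\delta$ is bounded and that all coordinates share one odd analytic transformation with bounded derivatives at zero. They show that latent zeros become entries of order $\delta^2$. For the same latent matrices, Theorem 3 below bounds every false partial correlation by
$$
\delta^2/(2-\delta^2).
$$
This holds for every $\delta<1$, every $p$, and arbitrary square-integrable margins. Theorem 2 shows that, once the margins may differ, this does not permit graph recovery by thresholding, because true edges can become exact zeros.

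The expansion (2.2) underlies the inequality $|\operatorname{corr}(Z_j,Z_k)|\le|\sigma_{X,jk}|$ of Lancaster (1957) and the eigenvalue comparisons of Guo and Zhang (2022). Theorem 3 combines it with the matrix Kantorovich inequality (see Marshall and Olkin, 1990) to treat partial correlations.

The necessary conditions in Theorems 1 and 2 come from known facts about matrices: the path expansion of an inverse (Jones and West, 2005) and the sign patterns of inverses of doubly nonnegative matrices (Roy and Xue, 2021). The new conclusion is that, in the settings of those theorems, fixing the whole Gaussian copula imposes no further restriction.

## 4. Theory

We first justify construction (3.5). By a *continuous family* we mean margins in $\mathcal E$ indexed by $\theta$ in a compact set, with a fixed finite set of frequencies and with weights continuous in $\theta$.

**PROPOSITION 1:** *Let a continuous family of margins for the first $m<p$ variables have covariance $C(\theta)$. Let $c(\theta)\in\mathbb R^m$ be continuous, with $\operatorname{sign}\{c_k(\theta)\}=\operatorname{sign}(\sigma_{X,k,m+1})$. Then (3.5) defines a continuous family for the first $m+1$ variables. Uniformly in $\theta$ as $t\to\infty$, the leading $m\times m$ block of its precision matrix converges to $C(\theta)^{-1}$, and the coefficients of the regression of variable $m+1$ on its predecessors converge to $C(\theta)^{-1}c(\theta)$.*

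A *correlation path* from $j$ to $k$ is a sequence $P=(v_0,\ldots,v_\ell)$ of distinct indices with $v_0=j$, $v_\ell=k$ and all $\sigma_{X,v_{i-1}v_i}\ne0$. Its sign is defined as
$$
\varepsilon(P)=(-1)^{\ell-1}\prod_{i=1}^{\ell}\operatorname{sign}(\sigma_{X,v_{i-1}v_i}).
$$

**THEOREM 1:** *Fix any $\Sigma_X$ and any $j\ne k$.*

*(i) If there is no correlation path from $j$ to $k$, then $\rho_{Z,jk}=0$ for all margins.*

*(ii) If such paths exist and all have the same sign, then $\rho_{Z,jk}$ has that sign for all margins.*

*(iii) Otherwise, $\rho_{Z,jk}$ can be made positive, negative or zero by margins in $\mathcal E$.*

*Consequently, the observed graph equals the latent graph for all margins if and only if changing the signs of some coordinates of $X$ makes all off-diagonal entries of $\Sigma_X$ nonpositive.*

Thus a conditional independence survives every change of margins only when the two variables lie in mutually independent blocks. In the exceptional case at the end of the theorem, the latent graph is a disjoint union of cliques. To control all pairs at once, we make the following assumption.

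**CONDITION 1:** After relabeling, $\Sigma_X$ is block diagonal and all entries within each block are positive. There may be a single block.

Condition 1 holds whenever all latent partial correlations are nonnegative. After sign changes, it also holds whenever the latent graph is a forest. Both simulation designs of Hu and Qiu (2023) satisfy it.

**THEOREM 2:** *Fix $\Sigma_X$ satisfying Condition 1. A signed graph is the observed signed graph for some margins if and only if it has no edge between blocks and its positive edges connect each block. Each margin can be taken in $\mathcal E$, with at most $p$ terms.*

For example, a fixed autoregressive chain with positive correlation can be displayed as a star, a cycle, a complete graph, or a chain in any other order. The latent correlations may be arbitrarily weak. In Theorems 1 and 2, the answer depends only on the signs of $\Sigma_X$. The next result shows that, for whole graphs, this can fail without Condition 1.

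**PROPOSITION 2:** *Let $p=5$. Let $\sigma_{X,jk}=-1/28$ for neighbors on the cycle $1,2,3,4,5$, and $\sigma_{X,jk}=1/28$ for the other pairs. No margins make the observed graph equal to this cycle. However, some latent correlation matrix with the same signs has this cycle as its observed graph under normal margins.*

We now turn to the strength of false edges.

**CONDITION 2:** For some positive diagonal matrix $D$, the eigenvalues of $D\Sigma_XD$ lie in $[1,\kappa]$.

This holds with $\kappa$ equal to the condition number of $\Sigma_X$. The eigenvalue assumption of Hu and Qiu (2023) therefore gives a $\kappa$ that does not depend on $p$. Define
$$
c(\kappa)=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}=\tanh\Big(\log\frac{1+\kappa}{2\sqrt\kappa}\Big). \tag{4.7}
$$

**THEOREM 3:** *Under Condition 2, for every $p$ and all margins,*
$$
\frac{4\kappa}{(1+\kappa)^2}\,\Omega_X\circ B\ \preceq\ R_Z^{-1}\ \preceq\ \Omega_X\circ B. \tag{4.8}
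$$
*Moreover, for all $j\ne k$,*
$$
|z(\rho_{Z,jk})-z(b_{jk}\rho_{X,jk})|\le\log\frac{1+\kappa}{2\sqrt\kappa}, \tag{4.9}
$$
$$
|z(\rho_{Z,jk})-z(\rho_{X,jk})|\le\frac12\log\Big(1+\kappa\,\frac{1-W}{W}\Big). \tag{4.10}
$$
*In particular, if $|\rho_{Z,jk}|>c(\kappa)$, then $\rho_{X,jk}$ is nonzero and has the same sign. For every $p\ge4$ and $\kappa>1$, there is a $\Sigma_X$ with condition number $\kappa$ and $\rho_{X,12}=0$ for which the supremum of $\rho_{Z,12}$ over margins equals $c(\kappa)$.*

The matrix $\Omega_X\circ B$ has exactly the latent sign pattern. The margins therefore act by shrinking each true edge and then adding a distortion controlled by $\kappa$ alone. Taking $\kappa=(1+\delta)/(1-\delta)$ gives the bound quoted in Section 3.3. The proofs of (4.8) and (4.9) apply to any nonconstant square-integrable transformations, although $b_{jk}$ need not then be positive.

Theorem 3 also interprets the $c$-level hypotheses $|\rho_{Z,jk}|\le c$ of Qiu and Zhou (2020). If $c\ge c(\kappa)$, every conditionally independent pair satisfies its $c$-level null. Any procedure that controls the false discovery rate for these hypotheses then controls it for conditional independence. For $p\ge4$, no smaller $c$ guarantees this inclusion of the null sets.

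Finally, we let the latent dependence be strong. Let $\mathrm{CP}_p$ be the closed convex cone of completely positive matrices, which are the products $AA^{\mathrm T}$ with $A$ entrywise nonnegative. For a graph $G$, let $\mathcal C(G)$ be the set of all $\Sigma_Z$ for which the latent partial correlations are positive on the edges of $G$ and zero elsewhere.

**THEOREM 4:** *Let $G$ be any connected graph on $p$ vertices.*

*(i) $\operatorname{int}(\mathrm{CP}_p)\subseteq\mathcal C(G)\subseteq\mathrm{CP}_p$. In particular, $\mathcal C(G)$ contains every positive definite covariance matrix whose partial correlations are nonnegative and form a connected graph.*

*(ii) Let $K$ be positive semi-definite with kernel spanned by $\mathbf 1$, for example the Laplacian of another connected graph. For every sufficiently small $\eta>0$, there is an NPN distribution with latent graph $G$ and smooth margins such that*
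$$
\Omega_Z=I/p+\eta^{-2}K,\qquad \max_j\sup_x|f_j'(x)-1|=O(\eta). \tag{4.11}
$$
*It has $1-W=O(\eta^2)$ and satisfies Condition 2 with $\kappa=O(\eta^{-2})$. As $\eta\to0$, the latent partial correlation on an edge $jk$ of $G$ tends to $(d_jd_k)^{-1/2}$, where $d_j$ is the degree of $j$.*

*(iii) Fix $G$ and $K$, and draw $n$ independent observations from the distribution in (ii) with $\eta=o(n^{-1/2})$. The total variation distance between each data column and a standard normal sample tends to zero. The sample partial correlations converge in probability to $-K_{jk}(K_{jj}K_{kk})^{-1/2}$.*

By (iii), a normality test applied to each variable cannot by itself justify using the observed graph. By (4.10), the two sets of partial correlations are close when $\kappa(1-W)$ is small. Part (ii) shows that their graphs can be unrelated when this product is merely bounded.

## 5. Examples

Consider three variables with $\sigma_{X,jk}=0.6^{|j-k|}$, the autoregressive design of Hu and Qiu (2023). The latent graph is the chain $1-2-3$. The table gives the false partial correlation for several margins, calculated from Gaussian moments.

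| Margins | $\rho_{Z,13}$ |
|---|---|
| $e^x$ for all variables | 0.030 |
| $x^3$ for all variables | 0.044 |
| $e^x$ for the middle variable only | 0.190 |
| $x^3$ for the middle variable only | 0.184 |

A true edge can also be removed. For $Z=(X_1,e^{tX_2},e^{X_3})$, the equation $\rho_{Z,12}=0$ reduces to
$$
0.6t(e-1)=0.36(e^{0.6t}-1),
$$
whose positive root is $t\approx4.32$. The observed graph is then exactly the chain $1-3-2$, with $\rho_{Z,13}\approx0.27$ and $\rho_{Z,23}\approx0.0008$.

In the block-diagonal design of Hu and Qiu, Theorem 1(i) shows that every latent zero is an observed zero. The excess false discoveries they report for the untransformed methods under that design are therefore a sampling effect.

For Theorem 4, take $p=5$, let $G$ be a five-cycle, and let $K$ be the Laplacian of its complement, which is also a five-cycle. As $\eta\to0$, the margins become normal. Every true edge has latent partial correlation tending to $1/2$ and observed partial correlation exactly zero. Every conditionally independent pair has observed partial correlation tending to $1/2$.

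## 6. Discussion

When the latent correlations are positive and the margins are unrestricted, the zeros and signs of the observed partial correlations do not distinguish between connected latent graphs. Their sizes are informative under an eigenvalue bound, since an observed edge stronger than $c(\kappa)$ is a true edge with the correct sign.

Theorems 1 and 2 concern population parameters. Their constructions use heavy tails and different margins for different variables, and some of the resulting edges are very weak. Theorem 4(ii) gives strong edges with nearly normal margins, but requires a large condition number, which (4.10) shows to be unavoidable. We have not characterized the attainable whole graphs when the latent correlations have general signs. Proposition 2 shows that such a characterization must involve their sizes.

## References

Baba, K., Shibata, R., and Sibuya, M. (2004). Partial correlation and conditional correlation as measures of conditional independence. *Australian & New Zealand Journal of Statistics* **46**, 657–664.

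Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* **180**, 225–234.

Dür, M. and Still, G. (2008). Interior points of the completely positive cone. *Electronic Journal of Linear Algebra* **17**, 48–53.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications* **150**, 1037–1058.

Harary, F. (1953). On the notion of balance of a signed graph. *Michigan Mathematical Journal* **2**, 143–146.

Hu, H. and Qiu, Y. (2023). Inference for nonparanormal partial correlation via regularized rank-based nodewise regression. *Biometrics*, doi:10.1111/biom.13624.

Jones, B. and West, M. (2005). Covariance decomposition in undirected Gaussian graphical models. *Biometrika* **92**, 779–786.

Lancaster, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* **44**, 289–292.

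Liu, H., Lafferty, J., and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research* **10**, 2295–2328.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *The Annals of Statistics* **41**, 2948–2978.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae* **40**, 89–93.

Morrison, R. E., Baptista, R., and Basor, E. L. (2022). Diagonal nonlinear transformations preserve structure in covariance and precision matrices. *Journal of Multivariate Analysis* **190**, 104983.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* **12**, 211–227.

Qiu, Y. and Zhou, X.-H. (2020). Estimating c-level partial correlation graphs with application to brain imaging. *Biostatistics* **21**, 641–658.

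Roy, S. and Xue, M. (2021). Sign patterns of inverse doubly-nonnegative matrices. *Linear Algebra and its Applications* **610**, 480–487.

Shah, U., Lladser, M., and Morrison, R. (2025). Conditional independence estimates for the generalized nonparanormal. arXiv:2508.11050.

## Supporting Information

We write $\sigma_{jk}$ for $\sigma_{X,jk}$. Once margins have been chosen for the first $m$ variables, $\omega^{(m)}_{jk}$ denotes an entry of their $m\times m$ precision matrix.

### S.1 *Proof of Proposition 1*

The added weights in (3.5) are continuous in $\theta$, and they are positive because $c_k$ and $r_k$ have the same sign. They tend to zero uniformly because $|r_k|s>\gamma$. Since $s$ is fixed, the covariance $C_t$ of the first $m$ variables converges uniformly to $C$.

Write $f_k=\sum_u w_{ku}\varphi_u$. By (3.4), the covariance of variables $k$ and $m+1$ is
$$
c_{t,k}=c_k+e^{-\gamma t}\sum_u w_{ku}\sinh(r_kut).
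$$
This converges uniformly to $c_k$, because every $u$ is less than $\gamma$. The variance of variable $m+1$ is $v_t=e^{-2\gamma t}\sinh(t^2)\to\infty$.

The leading block of the precision matrix is $(C_t-c_tc_t^{\mathrm T}/v_t)^{-1}$, and the regression vector is $C_t^{-1}c_t$. Both limits follow, since $C(\theta)$ is continuous and positive definite on a compact set. $\square$

### S.2 *Proof of Theorem 1*

For a positive definite matrix $C$ and $j\ne k$, expanding a cofactor gives the path formula (Jones and West, 2005)
$$
(C^{-1})_{jk}=\sum_{P}(-1)^{\ell}\prod_{i=1}^{\ell}C_{v_{i-1}v_i}\,\frac{\det C_{\setminus P}}{\det C}.
$$
The sum is over sequences $P=(v_0,\ldots,v_\ell)$ of distinct indices from $j$ to $k$. The matrix $C_{\setminus P}$ omits their rows and columns, and an empty determinant equals one. Take $C=\Sigma_Z$. All the determinants are positive. By (2.3), $-\omega_{Z,jk}$ is a sum with one term of sign $\varepsilon(P)$ for each correlation path. This proves (i) and (ii).

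For (iii), we show that the sign of any correlation path is attained. Relabel the path as $(1,\ldots,\ell+1)$ and start with $f_1=\varphi_1$. Suppose that, for some $m\le\ell$,
$$
\operatorname{sign}(\omega^{(m)}_{1m})=\prod_{i<m}\operatorname{sign}(-\sigma_{i,i+1}). \tag{S.1}
$$
This holds for $m=1$. Let $C$ be the covariance of the first $m$ variables, and put
$$
c=\sigma_{m,m+1}\mathbf e_m+\delta\sum_{i<m}\sigma_{i,m+1}\mathbf e_i.
$$
For small $\delta>0$, the number $(C^{-1}c)_1$ has the sign of $\sigma_{m,m+1}\omega^{(m)}_{1m}$. By Proposition 1, so does the regression coefficient $-\omega^{(m+1)}_{1,m+1}/\omega^{(m+1)}_{m+1,m+1}$ when $t$ is large. This proves (S.1) for $m+1$.

At the end of the path, $-\omega^{(\ell+1)}_{1,\ell+1}$ has sign $\varepsilon(P)$. Add the remaining variables by Proposition 1, with $c_i=\sigma_{i,m+1}$ and with $t$ large enough at each step to preserve this sign.

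If paths of both signs exist, we obtain margins $f$ and $g$ in $\mathcal E$ that give opposite signs. Along the margins $(1-u)f+ug$, $0\le u\le1$, the partial correlation is continuous and therefore has a zero.

For the last assertion, suppose that signs $s_j\in\{-1,1\}$ satisfy $s_js_k\sigma_{jk}\le0$ for all $j\ne k$. Every correlation path from $j$ to $k$ then has sign $-s_js_k$. By (i) and (ii), all margins give the same graph as the identity margins.

If no such signs exist, the balance theorem of Harary (1953) gives a cycle on which the product of the numbers $-\sigma_{jk}$ is negative. One edge of this cycle and the rest of the cycle are correlation paths of opposite signs. By (iii), the corresponding observed edge is present for some margins and absent for others. $\square$

### S.3 *Proof of Theorem 2*

Different blocks are independent for all margins, so it suffices to treat one block.

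*Necessity.* By (2.3), $C=\Sigma_Z$ is entrywise positive. Let $\Omega=C^{-1}$, and partition the indices into nonempty sets $U$ and $V$. The identity $\Omega_{UU}C_{UV}+\Omega_{UV}C_{VV}=0$ gives
$$
\operatorname{tr}(C_{UV}^{\mathrm T}\Omega_{UV})
=-\operatorname{tr}(C_{UV}^{\mathrm T}\Omega_{UU}C_{UV}C_{VV}^{-1})<0.
$$
Hence $\Omega_{UV}$ has a negative entry. A positive edge therefore crosses every partition.

*Sufficiency.* Let $T_{jk}\in\{-1,0,1\}$ be the desired signs. Label the vertices so that each $j\ge2$ has a neighbor $\pi(j)<j$ with $T_{j,\pi(j)}=1$. Write $\beta^{(m)}_{jk}=-\omega^{(m)}_{jk}/\omega^{(m)}_{jj}$ for the nodewise regression coefficients.

By induction on $m$, we construct numbers $\beta^*_{jk}$ of sign $T_{jk}$, widths $\delta_j>0$, and a continuous family of $m$ margins indexed by the box
$$
Q_m=\{\theta:\ |\theta_{jk}-\beta^*_{jk}|\le\delta_j\ \text{ for } k<j\le m\},
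$$
such that
$$
|\beta^{(m)}_{jk}(\theta)-\theta_{jk}|<\delta_j\quad\text{for all }\theta\in Q_m\text{ and }k<j\le m. \tag{S.2}
$$
For $m=1$, the box is a point and we take $f_1=\varphi_1$.

Suppose that the construction is complete for $m$, with covariance $C(\theta)$, and write $\pi=\pi(m+1)$. The entries of $C(\theta)$ are positive and continuous on $Q_m$. Hence there is a $\delta_{m+1}>0$ such that $C(\theta)\vartheta$ is entrywise positive whenever $\theta\in Q_m$ and $|\vartheta-\mathbf e_\pi|_\infty\le2\delta_{m+1}$. Set
$$
\beta^*_{m+1,\pi}=1,\qquad \beta^*_{m+1,k}=\delta_{m+1}T_{m+1,k}\quad(k\le m,\ k\ne\pi).
$$
Write a point of $Q_{m+1}$ as $(\theta,\vartheta)$, where $\vartheta$ is the new row. The vector $c(\theta,\vartheta)=C(\theta)\vartheta$ is positive throughout $Q_{m+1}$, so Proposition 1 applies.

As $t\to\infty$, the new row of regression coefficients converges uniformly to $\vartheta$. The earlier coefficients converge uniformly to $\beta^{(m)}_{jk}(\theta)$. The strict inequalities (S.2) have a uniform margin by compactness. Thus (S.2) holds for $m+1$ once $t$ is fixed large enough.

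At $m=p$, (S.2) shows that the continuous map
$$
\theta\longmapsto\beta^*+\theta-\beta^{(p)}(\theta)
$$
sends $Q_p$ into itself. By Brouwer's theorem it has a fixed point, at which $\beta^{(p)}(\theta)=\beta^*$. Since $\rho_{Z,jk}$ and $\beta^{(p)}_{jk}$ have the same sign, all the desired signs and zeros are attained. Each margin starts with one term and gains one at each later step, so it has at most $p$ terms. $\square$

### S.4 *Proof of Proposition 2*

We first show that, for all margins,
$$
(a_ja_k)^{4/3}\le b_{jk}\le(a_ja_k)^{2/3}\qquad\text{if }|\sigma_{jk}|\le1/28. \tag{S.3}
$$
Let $\mathrm E_u$ refer to a standard normal pair $(\xi,\xi')$ with correlation $u$, and let $\|F\|_q=\{\mathrm E|F(\xi)|^q\}^{1/q}$. For nonnegative $F$ and $G$, the inequalities of Borell (1982) and Nelson (1973) state that
$$
\|F\|_q\|G\|_q\le\mathrm E_u\{F(\xi)G(\xi')\}\le\|F\|_{q'}\|G\|_{q'}
$$
whenever $0<q\le1-|u|$ and $q'\ge1+|u|$.

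Standardize $f_j$, and define
$$
F_j(x)=2\frac{d}{dx}\,\mathrm E f_j\Big(\frac{x+\sqrt3\,\xi}{2}\Big)=\sum_{q\ge1}2^{1-q}\sqrt q\,a_{jq}H_{q-1}(x).
$$
Monotonicity gives $F_j\ge0$. Hence $\|F_j\|_1=a_j$, and also $\|F_j\|_2^2=\sum_q q4^{1-q}a_{jq}^2\le1$. Mehler's formula and (2.2) give
$$
b_{jk}=\int_0^1\mathrm E_{4\sigma_{jk}v}\{F_j(\xi)F_k(\xi')\}\,dv.
$$
The correlations in this integral are at most $1/7$ in absolute value, so we may use the exponents $6/7$ and $6/5$. By Hölder's inequality,
$$
\|F_j\|_{6/5}\le\|F_j\|_1^{2/3}\|F_j\|_2^{1/3}\le a_j^{2/3},\qquad
a_j\le\|F_j\|_{6/7}^{3/4}\|F_j\|_2^{1/4}\le\|F_j\|_{6/7}^{3/4}.
$$
This proves (S.3).

Now let $\epsilon=1/28$ and $R_Z=(r_{jk})$, and suppose that the observed graph is the cycle. Rotate the labels so that $a_2=\min_j a_j$. The residual of $Z_1$ after regression on $Z_2$ and $Z_5$ is uncorrelated with $Z_3$. Therefore
$$
(1-r_{25}^2)r_{13}=r_{12}r_{23}-r_{12}r_{25}r_{35}+r_{15}r_{35}-r_{15}r_{25}r_{23}.
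$$
By (2.3), the last two terms, taken with their signs, are negative. Using $r_{jk}=\sigma_{jk}b_{jk}$, (S.3), $a_5\le1$ and $a_2^2\le a_1a_3$, we obtain
$$
(1-\epsilon^2)\epsilon(a_1a_3)^{4/3}\le(\epsilon^2+\epsilon^3)(a_1a_2^2a_3)^{2/3}\le(\epsilon^2+\epsilon^3)(a_1a_3)^{4/3}.
$$
This is false for $\epsilon=1/28$.

For the second claim, let $A$ be the adjacency matrix of the cycle. The positive definite circulant matrix $(I+\epsilon A)^{-1}$ has the cycle as its partial correlation graph. Its entries $x_0,x_1,x_2$ at distances $0,1,2$ satisfy
$$
x_1=-\epsilon(x_0+x_2)<0,\qquad (1+\epsilon)x_2=-\epsilon x_1>0,
$$
where we used $x_0>|x_2|$. Dividing the matrix by $x_0$ gives the required correlation matrix. $\square$

### S.5 *Proof of Theorem 3*

**LEMMA 1:** *Let $A$ and $A'$ be positive definite $2\times2$ matrices with correlation coefficients $r$ and $r'$. If $\alpha A\preceq A'\preceq\beta A$ with $\alpha>0$, then $|z(r)-z(r')|\le\frac12\log(\beta/\alpha)$.*

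*Proof.* Let $\mu_1,\mu_2\in[\alpha,\beta]$ be the eigenvalues of $A^{-1}A'$. By the arithmetic–geometric mean inequality,
$$
\cosh\Big(\frac12\log\frac{\mu_1}{\mu_2}\Big)
=\frac{A_{22}A'_{11}+A_{11}A'_{22}-2A_{12}A'_{12}}{2(\det A\det A')^{1/2}}
\ge\frac{1-rr'}{\{(1-r^2)(1-r'^2)\}^{1/2}}.
$$
The right side equals $\cosh\{z(r)-z(r')\}$. $\square$

Let $S=D\Sigma_XD$ and $C=S\circ B=DR_ZD$. By the Schur product theorem,
$$
\begin{pmatrix}S&I\\ I&S^{-1}\end{pmatrix}\circ\begin{pmatrix}B&B\\ B&B\end{pmatrix}
=\begin{pmatrix}C&I\\ I&S^{-1}\circ B\end{pmatrix}\succeq0.
$$
Taking a Schur complement gives $C^{-1}\preceq S^{-1}\circ B$.

Condition 2 gives $S+\kappa S^{-1}\preceq(1+\kappa)I$. Entrywise multiplication by $B$ preserves this order and fixes $I$. Hence
$$
C+\kappa\,S^{-1}\circ B\ \preceq\ (1+\kappa)I\ \preceq\ C+\frac{(1+\kappa)^2}{4}C^{-1},
$$
where the second inequality holds for each eigenvalue of $C$. Canceling $C$ and undoing the scaling proves (4.8).

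Apply Lemma 1 to the principal submatrices of (4.8) indexed by $j$ and $k$. Their correlation coefficients are $-b_{jk}\rho_{X,jk}$ and $-\rho_{Z,jk}$, which gives (4.9). The assertion about $c(\kappa)$ follows from (4.7) and $b_{jk}>0$.

For (4.10), let $\nu=(1-W)/W$ and $N=D_1^{-1}BD_1^{-1}-J$. By (2.2), $N\succeq0$, and its diagonal entries are at most $\nu$. Thus
$$
0\preceq S\circ N\preceq\kappa\,I\circ N\preceq\kappa\nu S.
$$
The matrix $S+S\circ N=D_1^{-1}CD_1^{-1}$ is a positive diagonal rescaling of $R_Z$. Its inverse lies between $(1+\kappa\nu)^{-1}S^{-1}$ and $S^{-1}$. Lemma 1 now gives (4.10).

For sharpness, let $h=2\kappa/(1+\kappa)\in[1,\kappa]$. Take the $4\times4$ matrix with eigenvalues $\kappa,1,h,h$ and respective eigenvectors
$$
(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1).
$$
Its diagonal is constant, so a multiple of it is a correlation matrix $\Sigma_X$ with condition number $\kappa$. The entry $\omega_{X,12}$ is proportional to $\kappa^{-1}+1-2/h=0$, and
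$$
\sigma_{12}=\frac{\kappa+1-2h}{\kappa+1+2h}=c(\kappa).
$$
Let $f_1$ and $f_2$ be the identity, and let $f_3=f_4=\varphi_t$. For $j\le2<k$, the observed correlation is $\sigma_{jk}t\{\sinh(t^2)\}^{-1/2}$. That of $Z_3$ and $Z_4$ is $\sinh(\sigma_{34}t^2)/\sinh(t^2)$. All of these tend to zero as $t\to\infty$, so $\rho_{Z,12}\to c(\kappa)$.

For $p>4$, append independent standard normal variables. This does not change the condition number, because the eigenvalues of a correlation matrix average to one. $\square$

### S.6 *Proof of Theorem 4*

**LEMMA 2:** *Let $A_0$ be a nonsingular $p\times p$ matrix with a compact neighborhood $\mathcal U$. There is a $\delta>0$ such that every continuous map $F$ from $\mathcal U$ to the symmetric matrices with $\sup_{\mathcal U}\|F(A)-AA^{\mathrm T}\|\le\delta$ takes the value $A_0A_0^{\mathrm T}$.*

*Proof.* Let $C_0=A_0A_0^{\mathrm T}$ and $A(C)=C^{1/2}C_0^{-1/2}A_0$, so that $A(C)A(C)^{\mathrm T}=C$. Choose $\delta$ such that every symmetric $C$ with $\|C-C_0\|\le\delta$ is positive definite and has $A(C)\in\mathcal U$. The map $C\mapsto C_0+C-F\{A(C)\}$ sends this ball into itself. At a Brouwer fixed point, $F\{A(C)\}=C_0$. $\square$

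Throughout, $L$ is the Laplacian of $G$.

*Part (i).* Suppose that a positive definite $\Omega$ has nonpositive off-diagonal entries and a connected graph. Write $\Omega=\lambda(I-N)$ with $\lambda=\lambda_{\max}(\Omega)$. Then $N$ is entrywise nonnegative with spectral radius less than one. The binomial series for $(I-N)^{-1/2}$ has positive coefficients, so $\Omega^{-1/2}$ is entrywise positive. Symmetric matrices near $\Omega^{-1}$ also have positive square roots. Thus $\Omega^{-1}\in\operatorname{int}(\mathrm{CP}_p)$, and the last sentence of (i) will follow from the first.

For the upper inclusion, apply this observation to $\Omega_X$ and write $X=\Omega_X^{-1/2}\xi$, where $\xi$ has independent standard normal coordinates. Each $Z_j$ increases in every $\xi_i$. Let $M_i=\mathrm E(Z\mid\xi_1,\ldots,\xi_i)$, and obtain $M_i'$ by replacing $\xi_i$ with an independent copy. Orthogonality of martingale differences gives
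$$
\Sigma_Z=\frac12\sum_{i=1}^p\mathrm E\{(M_i-M_i')(M_i-M_i')^{\mathrm T}\}.
$$
All coordinates of $M_i-M_i'$ have the same sign, so each random matrix here lies in $\mathrm{CP}_p$. Since this cone is closed and convex, $\Sigma_Z\in\mathrm{CP}_p$.

For the lower inclusion, let $C\in\operatorname{int}(\mathrm{CP}_p)$. Following Dür and Still (2008), take $A_0=\epsilon(I+J)$ with $\epsilon>0$ so small that
$$
C=A_0A_0^{\mathrm T}+A_1A_1^{\mathrm T}
$$
for a nonnegative $p\times q$ matrix $A_1$. Let $\mathcal U$ be a compact neighborhood of $A_0$ consisting of entrywise positive matrices. Let $\Sigma_X$ be the correlation matrix of $\Gamma(L,\tau)$. For $A\in\mathcal U$, define margins in $\mathcal E$ by
$$
f_j=\sum_{l=1}^{p+q}[A,A_1]_{jl}\,u_l,\qquad u_l=\varphi_{lt}\{\sinh(l^2t^2)\}^{-1/2}.
$$
By (3.4),
$$
\mathrm E\{u_l(X_j)u_m(X_k)\}=\frac{\sinh(\sigma_{jk}lmt^2)}{\{\sinh(l^2t^2)\sinh(m^2t^2)\}^{1/2}}.
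$$
Choosing $t$ large and then $\tau$ small makes all these numbers arbitrarily close to $\mathbb I(l=m)$. Therefore $F(A)=\Sigma_Z-A_1A_1^{\mathrm T}$ is uniformly close to $AA^{\mathrm T}$ on $\mathcal U$. Lemma 2 gives an $A$ with $\Sigma_Z=C$.

*Part (ii).* Choose $\mu>0$ so small that $C_0=J+K^+-\mu L^+$ is positive definite. Let $Y$ be centered Gaussian with covariance $(1-\eta^2)\Gamma(L,\mu\eta^2)$, and let $X$ be its standardized version. The claims about the latent graph, its partial correlations and $\kappa$ follow from (3.6), as does
$$
\Gamma(K,\eta^2)-\operatorname{cov}(Y)=\eta^2C_0+O(\eta^4). \tag{S.4}
$$

Choose smooth compactly supported functions $g_1,\ldots,g_p$ that are orthonormal under the standard normal law and orthogonal to both $1$ and $x$. For $A$ in a compact neighborhood of $C_0^{1/2}$, put
$$
Z_j=Y_j+\eta V_j,\qquad V_j=\sum_{l=1}^pA_{jl}g_l(X_j).
$$
Since $\mathrm E(Y_k\mid X_j)$ is linear in $X_j$, the vectors $Y$ and $V$ are uncorrelated. All latent correlations tend to one, so $\operatorname{cov}(V)\to AA^{\mathrm T}$ uniformly in $A$. By (S.4),
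$$
F(A):=C_0+\eta^{-2}\{\Sigma_Z-\Gamma(K,\eta^2)\}=\operatorname{cov}(V)+O(\eta^2).
$$
For small $\eta$, Lemma 2 gives an $A$ with $F(A)=C_0$, that is, $\Sigma_Z=\Gamma(K,\eta^2)$.

The margins are $f_j(x)=\{1+O(\eta^2)\}x+\eta\sum_lA_{jl}g_l(x)$. They satisfy (4.11) and are strictly increasing for small $\eta$. Also $1-a_j^2=\eta^2\operatorname{var}(V_j)/\operatorname{var}(Z_j)=O(\eta^2)$.

*Part (iii).* Put $u(x)=f_j(x)-x$, and let $\xi$ be standard normal. By a change of variables and the identity $\mathrm E\{\xi u(\xi)\}=\mathrm Eu'(\xi)$, the Kullback–Leibler divergence of the law of $Z_j$ from $N(0,1)$ is
$$
\mathrm E\big[u(\xi)^2/2+u'(\xi)-\log\{1+u'(\xi)\}\big]=O(\eta^2).
$$
The divergence for a column is thus $O(n\eta^2)=o(1)$, and Pinsker's inequality gives the first claim.

The vector $\Omega_Z^{1/2}Y$ is Gaussian with covariance at most $I$, and $\eta\Omega_Z^{1/2}V$ is bounded uniformly in $\eta$. Hence $\Omega_Z^{1/2}Z$ has uniformly bounded fourth moments. By Chebyshev's inequality, the sample covariance satisfies
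$$
\Omega_Z^{1/2}\widehat\Sigma_Z\Omega_Z^{1/2}=I+O_p(n^{-1/2}).
$$
Apply Lemma 1 to the principal $2\times2$ submatrices of $\widehat\Sigma_Z^{-1}$ and $\Omega_Z$. Each sample partial correlation then equals $\rho_{Z,jk}+O_p(n^{-1/2})$. By (4.11), $\rho_{Z,jk}\to-K_{jk}(K_{jj}K_{kk})^{-1/2}$. $\square$
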